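# Optimal-order Kneser–Poulsen bounds for intrinsic volumes of intersections of balls: A transfer of dual weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kneser–Poulsen conjecture predicts that an intersection of balls cannot lose volume when the centers move closer together. Bezdek and Naszódi raised the same question for all intrinsic volumes. Beyond the volume itself, available comparisons cover only a few disks or special contractions. This paper determines the order of the worst-case loss under arbitrary contractions. The $k$-th intrinsic volume drops by a factor of at most $C^k$, where $C$ does not depend on the dimension, the number of balls or their radii, and exponential dependence on $k$ is unavoidable. For the diameter, the worst-case factor is exactly $2$ in every dimension $d\ge3$. The proof takes the optimal weights of a dual function for one configuration and inserts them into the dual function of the other. As an application, we compare the Gaussian widths of polyhedral cones.

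## I. Introduction

Intersections of balls are basic objects of discrete geometry, and it is natural to expect them to grow when their centers are contracted. For the volume, this is the intersection form of the Kneser–Poulsen conjecture. It is known for continuous contractions [1], in the plane [2], and for at most $d+5$ balls in $\mathbb R^d$ [3]. Alexander [4] conjectured the analogue for the perimeter of an intersection of congruent disks. Bezdek and Naszódi [5, Problem 1] asked about every intrinsic volume in every dimension, and the case of the mean width appears as [6, Conjecture 4]. However, existing results on these questions require at most four disks [7] or a uniform contraction [5], [6], [8]. To our knowledge, no dimension-free comparison is available for general contractions, even for the mean width.

In this work, we prove that the inequality proposed in [5] holds after dilating one of the bodies by an absolute constant. We also show that the resulting factor has the optimal order, and we find the exact factor for the diameter (Section III).

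The main tool comes from kernel regression. Lahr, Scampicchio, Köhler and Zeilinger [9] express the worst case of a linear functional over an intersection of ellipsoids through a family of weighted bounds. Every choice of weights gives a valid bound, and optimizing the weights separately for each direction gives the exact one. We use exactness for the contracted configuration and validity for the original one, with the same weights.

We then relate the result to earlier work (Section IV) and apply it to polyhedral cones (Section V). The proofs are given in the Appendix.

*Notation.* The Euclidean norm is $|\cdot|$, and $B(z,r)$ is the closed ball with center $z$ and radius $r$. The unit ball of $\mathbb R^n$ is $B^n$, and its volume is $\kappa_n$. For a compact convex set $K$, we write $h_K(v)\doteq\max_{x\in K}v^\top x$ for its support function and $V_k(K)$ for its $k$-th intrinsic volume. Thus $V_1$ is proportional to the mean width, and $V_k$ equals the $k$-dimensional volume on $k$-dimensional sets. Intrinsic volumes are monotone under inclusion and continuous in the Hausdorff metric [10]. The probability simplex in $\mathbb R^N$ is $\Delta$, and $g,g'$ are independent standard Gaussian vectors in $\mathbb R^d$.

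## II. Problem setting

We consider radii $r_1,\dots,r_N>0$ and two configurations of centers, $p=(p_j)_{j=1}^N$ and $q=(q_j)_{j=1}^N$, in $\mathbb R^d$. For $z\in\{p,q\}$, let
$$
K_z\doteq\bigcap_{j=1}^N B(z_j,r_j),\qquad h_z\doteq h_{K_z}.
$$

**Assumption 1.** The configuration $q$ is a contraction of $p$, i.e., $|q_i-q_j|\le|p_i-p_j|$ for all $i,j$.

No continuous motion between the two configurations is required. The next assumption only removes cases in which there is nothing to compare.

**Assumption 2.** The set $K_p$ contains more than one point.

The worst-case loss of the $k$-th intrinsic volume is measured by
$$
\gamma_k\doteq\inf\frac{V_k(K_q)}{V_k(K_p)},\tag{1}
$$
where the infimum runs over all $d\ge k$, all $N$, all radii, and all configurations satisfying Assumptions 1 and 2. The question in [5] is whether these ratios are at least one for unit radii. Our goal is to determine how small they can be.

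## III. Main result

We describe both bodies through weighted combinations of their constraints. For $\nu,\nu'\in\mathbb R_{\ge0}^N$, define the symmetric bilinear form
$$
b_z(\nu,\nu')\doteq\frac12\sum_{i,j}\nu_i\nu_j'\left(r_i^2+r_j^2-|z_i-z_j|^2\right).
$$
For $\lambda\in\Delta$, set $\mu_z(\lambda)\doteq\sum_j\lambda_jz_j$ and $\beta_z(\lambda)\doteq\sqrt{b_z(\lambda,\lambda)}$. For balls, the dual formulation of [9, Theorem 1 and Appendix E] takes the form
$$
h_z(v)=\min_{\lambda\in\Delta}\ \left[v^\top\mu_z(\lambda)+\beta_z(\lambda)|v|\right],\tag{2}
$$
see Lemma 1. Assumption 1 enters our arguments only through the inequality
$$
b_p(\nu,\nu')\le b_q(\nu,\nu')\qquad\forall\,\nu,\nu'\in\mathbb R^N_{\ge0}.\tag{3}
$$

**Theorem 1.** There is an absolute constant $C$ such that, under Assumptions 1 and 2,

i) $V_k(K_p)\le C^k\,V_k(K_q)$ for all $k\in\{1,\dots,d\}$;

ii) $V_1(K_p)\le 40\,V_1(K_q)$;

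iii) $\operatorname{diam}K_p\le2\operatorname{diam}K_q$.

The proof is given in Appendix B. By (3), a contraction increases every radius $\beta_z(\lambda)$. The difficulty is that it can also move the centers $\mu_z(\lambda)$ apart.

To control this effect, we take the optimal multipliers for $K_q$ in a direction $v$ and apply them to the constraints of $K_p$. This produces a vector $G(v)$ along which $K_p$ is at most twice as wide as $K_q$ is along $v$. The map $G$ is nonlinear, but (3) bounds its distortion of inner products in terms of the widths of $K_q$. That bound suffices to transfer Gaussian estimates between the two bodies without any dependence on $d$.

The next result shows that the factors in Theorem 1 have the right size.

**Theorem 2.** Let $d\ge3$, $1\le k\le d-2$, $\ell\doteq\min\{k,d-k-1\}$ and $\eta>0$. There are configurations with unit radii, satisfying Assumptions 1 and 2, such that
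$$
V_k(K_q)\le(2^{-\ell}+\eta)\,V_k(K_p).
$$
For $k=1$, they can be chosen to also satisfy $\operatorname{diam}K_q\le(\tfrac12+\eta)\operatorname{diam}K_p$.

In particular, the factor in statement i) cannot be removed for any $k\le d-2$. Theorem 2 is proved in Appendix C. Together, the two theorems determine the order of (1).

**Corollary 1.** For every $k\ge1$,
$$
C^{-k}\le\gamma_k\le2^{-k},
$$
and $\gamma_1\ge1/40$. In every dimension $d\ge3$, the infimum of $\operatorname{diam}K_q/\operatorname{diam}K_p$ equals $1/2$. These statements remain true if all radii are required to be one.

*Proof.* The lower bounds are given by Theorem 1. For the upper bounds, apply Theorem 2 with $d=2k+1$ for $\gamma_k$, and with $k=1$ for the diameter. ∎

*Illustrative example.* Place four unit balls in $\mathbb R^3$ at the vertices $(\pm\rho,0,0)$ and $(0,\pm\rho,0)$ of a square, where $\rho^2=1-\varepsilon^2$. For small $\varepsilon$, their intersection is a thin vertical needle of length $2\varepsilon$. Equal weights on the endpoints of either diagonal give the same dual ball $B(0,\varepsilon)$.

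Now fold the square along its second diagonal, moving the first two centers to $\rho(\pm\cos\theta,0,\sin\theta)$. The dual ball of this pair gets the center $(0,0,\rho\sin\theta)$ and the larger radius $(\varepsilon^2+\rho^2\sin^2\theta)^{1/2}$. For $\varepsilon\ll\theta\ll1$, it acts on the needle almost like the upper half-space. The other dual ball does not change, so about half of the needle is lost.

## IV. Discussion

We now compare Theorem 1 with earlier results on contractions.

*1) Exact inequalities for the volume.* Monotonicity of the volume was proved for $N\le d+1$ by Gromov [11], for $N\le d+3$ in [2], and recently for $N\le d+4$ [12] and $N\le d+5$ [3]. The last paper also covers uniform contractions of congruent balls. Theorem 1 does not improve these results, and we do not claim that its factor has the right order when $k$ is close to $d$. Its content is that the loss in $V_k$ is governed by $k$ alone, however large $d$ and $N$ are.

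*2) Intrinsic volumes under special contractions.* A contraction is uniform if a single number separates all pairwise distances in $q$ from all those in $p$. For such contractions of congruent balls, all intrinsic volumes are monotone when $N\ge(1+\sqrt2)^d$ [5]. In large dimensions, $N\ge2.359^d$ suffices [8]. In the plane, the perimeter is monotone under all uniform contractions [6], and under all contractions of at most four disks [7]; see [13] for a survey. Theorem 1 has no restriction on the contraction, the number of balls or the radii. By Theorem 2, a dilation factor is necessary in this generality.

*3) Diameter.* Bezdek, Lángi, Naszódi and Papez [14] showed by a planar example that the diameter of an intersection of unit balls can decrease under a continuous contraction. Corollary 1 gives the exact extent of this effect for all $d\ge3$.

*4) Gaussian comparison methods.* A contraction cannot increase the mean width of the convex hull of the centers [4], a fact equivalent to the Sudakov–Fernique inequality. It also cannot increase the entropy of a distribution after Gaussian noise is added [15]. Neither result applies directly to (2), since the centers $\mu_z(\lambda)$ are not contracted. Our substitute is Lemma 3, whose first step adapts the classical proof of Kirszbraun's extension theorem [16]. To pass from Gaussian estimates to $V_k$, we use an equivalence with small-ball probabilities due to Mourtada [17], stated as Lemma 4.

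## V. Application example

Let $n_j,n_j'\in\mathbb R^d$, $j=1,\dots,N$, be unit vectors with $n_i'^\top n_j'\ge n_i^\top n_j$ for all $i,j$. Consider the cones
$$
\mathcal C\doteq\{x:n_j^\top x\ge0\ \forall j\},\qquad \mathcal C'\doteq\{x:n_j'^\top x\ge0\ \forall j\}.
$$
The Euclidean projection $\Pi_{\mathcal C}\,g$ is the error of the least-squares estimator constrained to $\mathcal C$, when the true parameter is zero and the noise is $g$. Its expected length is the Gaussian width of the cone, because $|\Pi_{\mathcal C}\,g|=h_{\mathcal C\cap B^d}(g)$.

For $R>0$, intersect $B^d$ with the balls $B(Rn_j,\sqrt{R^2+1})$. The result is
$$
\left\{x\in B^d:\ n_j^\top x\ge\frac{|x|^2-1}{2R}\ \ \forall j\right\}.
$$
This set has the origin as an interior point, and it decreases to $\mathcal C\cap B^d$ as $R\to\infty$. Replacing each $n_j$ by $n_j'$ contracts the centers $0,Rn_1,\dots,Rn_N$. Hence Theorem 1 and continuity give
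$$
V_k(\mathcal C\cap B^d)\le C^kV_k(\mathcal C'\cap B^d),\qquad \mathbb E|\Pi_{\mathcal C}\,g|\le40\,\mathbb E|\Pi_{\mathcal C'}\,g|.
$$
The pairwise angles between the constraint normals therefore suffice to compare the two estimation errors, independently of $d$ and $N$. The normalized centers of the illustrative example turn a line into a ray, so the constant $40$ cannot be replaced by any number below $2$.

## VI. Conclusions

We have shown that the worst-case ratio for the $k$-th intrinsic volume of an intersection of balls under contraction is $2^{-\Theta(k)}$, and that the corresponding ratio for the diameter is exactly $1/2$. Both lower bounds come from using the same dual weights for two configurations. The exact value of $\gamma_k$, including whether $\gamma_1=1/2$, is not determined here. Neither is exact monotonicity for $k\in\{d-1,d\}$, which contains Alexander's conjecture and the Kneser–Poulsen conjecture for intersections.

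## Appendix

### A. Auxiliary results for Theorem 1

**Lemma 1** (cf. [9, Theorem 1]). Let Assumptions 1 and 2 hold. Then $0<\beta_p(\lambda)\le\beta_q(\lambda)$ for all $\lambda\in\Delta$, and (2) holds for $z\in\{p,q\}$. Moreover, with $\beta_z^\star\doteq\min_\Delta\beta_z$, there is a point $o_z$ such that
$$
K_z\subseteq B(o_z,\beta_z^\star),\qquad r_j^2-|o_z-z_j|^2\ge(\beta_z^\star)^2\quad\forall j.\tag{4}
$$

*Proof.* Expanding the squares gives, for $\lambda\in\Delta$,
$$
\sum_j\lambda_j\left(|x-z_j|^2-r_j^2\right)=|x-\mu_z(\lambda)|^2-b_z(\lambda,\lambda).\tag{5}
$$
The left-hand side is convex in $x$ and affine in $\lambda$. By the minimax theorem,
$$
\min_x\max_j\left(|x-z_j|^2-r_j^2\right)=-\min_{\lambda\in\Delta}b_z(\lambda,\lambda).
$$
For $z=p$ this value is negative, because the midpoint of two distinct points of $K_p$ is interior to every ball. Together with (3), this proves the first claim.

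By (5), $K_z\subseteq B(\mu_z(\lambda),\beta_z(\lambda))$ for every $\lambda$, which gives "$\le$" in (2). A saddle point $(o_z,\lambda^\star)$ of (5) satisfies $o_z=\mu_z(\lambda^\star)$ and $\beta_z(\lambda^\star)=\beta_z^\star$, which gives (4). In particular, Slater's condition holds.

Let $v\ne0$, and let $y$ maximize $v^\top x$ over $K_z$. There are multipliers $\nu\in\mathbb R_{\ge0}^N$ with
$$
v=\sum_j\nu_j(y-z_j),\qquad \nu_j\left(|y-z_j|^2-r_j^2\right)=0\quad\forall j.\tag{6}
$$
Set $m=\sum_j\nu_j>0$ and $\lambda=\nu/m$. Then $y-\mu_z(\lambda)=v/m$, and this vector has length $\beta_z(\lambda)$ by (5). Hence this $\lambda$ attains equality in (2). ∎

The configurations may be translated separately, and all centers and radii may be scaled by a common factor. We therefore assume, throughout Appendices A and B, that $o_p=o_q=0$ and $\beta_q^\star=1$. By Lemma 1,
$$
0\in K_z\subseteq B^d,\qquad r_j^2-|q_j|^2\ge1,\qquad r_j^2-|p_j|^2\ge0.\tag{7}
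$$
Define the difference body and the width norm by
$$
D_z\doteq K_z-K_z,\qquad \|v\|_z\doteq h_{D_z}(v)=h_z(v)+h_z(-v).
$$
Both norms are $2$-Lipschitz by (7).

**Lemma 2** (Transfer of dual weights). There is a Borel map $G:\mathbb R^d\to\mathbb R^d$ such that, for all $v,v'\in\mathbb R^d$,

a) $G(v)^\top G(v')\le v^\top v'+4\|v\|_q\|v'\|_q$;

b) $|G(v)|^2\ge|v|^2-4\|v\|_q^2$;

c) $\|G(v)\|_p\le2\|v\|_q$.

*Proof.* Set $G(0)=0$. The claims are trivial for zero vectors, so let $v\neq0$. Since $K_q$ is strictly convex, the maximizer $y$ of $v^\top x$ over $K_q$ is unique and depends continuously on $v$. Let $\nu$ be the nonnegative solution of (6), for $z=q$, that has least norm. It is a Borel function of $v$: it is the limit, as $n\to\infty$, of the minimizers over $\mathbb R^N_{\ge0}$ of $|\nu|^2$ plus $n$ times the squared residual of (6), and these are continuous in $v$. Define
$$
G=G(v)\doteq-\sum_j\nu_jp_j,\qquad m\doteq\sum_j\nu_j,
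$$
$$
\sigma\doteq\frac12\sum_j\nu_j(r_j^2-|q_j|^2),\qquad \tau\doteq\frac12\sum_j\nu_j(r_j^2-|p_j|^2).
$$
The first equation in (6) gives $-\sum_j\nu_jq_j=v-my$. Summing the remaining equations then gives $\sigma=h_q(v)-m|y|^2/2$. By (7), we have $\tau\ge0$ and $\sigma\ge m/2$, so
$$
0<m\le2h_q(v)\le2\|v\|_q.\tag{8}
$$
For $x\in K_p$, summing the constraints with the weights $\nu_j$ gives $m|x|^2+2G^\top x\le2\tau$. Therefore
$$
h_p(G)\le\tau.\tag{9}
$$

Denote by primes the quantities belonging to a second vector $v'\ne0$. Expanding the bilinear forms gives
$$
b_p(\nu,\nu')=G^\top G'+\tau m'+\tau'm\ge G^\top G'\tag{10}
$$
and
$$
\begin{aligned}
b_q(\nu,\nu')&=(v-my)^\top(v'-m'y')+\sigma m'+\sigma'm\\
&=v^\top v'+m'\,v^\top(y-y')+m\,v'^\top(y'-y)-\tfrac12mm'|y-y'|^2\\
&\le v^\top v'+m'\|v\|_q+m\|v'\|_q.
\end{aligned}\tag{11}
$$
Statement a) follows from (3), (8), (10) and (11). For $v'=v$, the second line of (11) gives $b_q(\nu,\nu)=|v|^2$, and hence $|G(v)|\le|v|$.

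Now take $v'=-v$ and $M\doteq m+m'$. By (8), $M\le2h_q(v)+2h_q(-v)=2\|v\|_q$. By (3), (10) and (11), $G^\top G'\le-|v|^2+M\|v\|_q$. Since $|G'|\le|v|$,
$$
0\le|G+G'|^2\le|G|^2-|v|^2+4\|v\|_q^2,
$$
which is b).

Finally, apply (3) with both arguments equal to $\nu+\nu'$. Writing $e\doteq|G+G'|$, we obtain
$$
e^2+2M(\tau+\tau')\le2|v|^2+2b_q(\nu,\nu')\le2M\|v\|_q.
$$
Since $K_p\subseteq B^d$, we have $h_p(-G)\le h_p(G')+e$. With (9), this gives
$$
\|G\|_p\le\tau+\tau'+e\le\|v\|_q-\frac{e^2}{2M}+e\le\|v\|_q+\frac M2\le2\|v\|_q,
$$
which is c). ∎

**Lemma 3** (Gaussian comparison). Let $s\in(0,1]$ and $c=\sqrt{1-s^2}$. For every Borel function $\varphi:\mathbb R^d\to\mathbb R_{\ge0}$,
$$
\mathbb E\,\varphi(g)\ge\mathbb E\left[\varphi\big(cG(g)+sg'\big)\exp\left(-\frac{4\|g\|_q^2}{s^2}\right)\right].\tag{12}
$$

*Proof.* Fix $\xi\in\mathbb R^d$. We first show that there is a point $F\in\mathbb R^d$ such that, for all $x\in\mathbb R^d$,
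$$
f_x(F)\doteq|F|^2-2x^\top F-4\|x\|_q^2+2c\,G(x)^\top\xi-c^2|\xi|^2\le0.\tag{13}
$$
Take finitely many points $x_i$ and convex weights $\omega_i$. Write $\bar x=\sum_i\omega_ix_i$ and $\bar G=\sum_i\omega_iG(x_i)$. Then
$$
\begin{aligned}
\min_F\sum_i\omega_if_{x_i}(F)&=-|\bar x|^2-4\sum_i\omega_i\|x_i\|_q^2+2c\,\bar G^\top\xi-c^2|\xi|^2\\
&\le|\bar G|^2-|\bar x|^2-4\Big(\sum_i\omega_i\|x_i\|_q\Big)^2\le0.
\end{aligned}
$$
The last step is Lemma 2 a), summed with the weights $\omega_i\omega_j$. By the minimax theorem, the sets $\{F:f_{x_i}(F)\le0\}$ have a common point. All sets $\{F:f_x(F)\le0\}$ are compact, so (13) follows from the finite intersection property.

Using first Lemma 2 b) and then (13), we obtain, for all $x$,
$$
\begin{aligned}
|\xi-cG(x)|^2+s^2|x|^2+8\|x\|_q^2
&\ge|\xi|^2-2c\,G(x)^\top\xi+|x|^2+4\|x\|_q^2\\
&\ge s^2|\xi|^2+|x-F|^2.
\end{aligned}\tag{14}
$$
By Tonelli's theorem, the right-hand side of (12) equals $\int\varphi(\xi)J(\xi)\,d\xi$, where
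$$
J(\xi)\doteq\frac1{(2\pi s)^d}\int\exp\left(-\frac{|\xi-cG(x)|^2+s^2|x|^2+8\|x\|_q^2}{2s^2}\right)dx.
$$
Inserting (14) and integrating over $x$ gives $J(\xi)\le(2\pi)^{-d/2}e^{-|\xi|^2/2}$ for every $\xi$. This proves (12). ∎

We next collect the standard results needed below. Let $\Gamma_j$ be a $j\times d$ matrix with independent standard Gaussian entries. For a convex body $K\subset\mathbb R^d$, define
$$
A_0(K)\doteq1,\qquad A_j(K)\doteq\mathbb E\operatorname{vol}_j(\Gamma_jK)/\kappa_j.
$$
In particular, $A_1(K)=\mathbb E\,h_K(g)$, and $A_j(K)=0$ for $j>d$.

- **(F1)** Tsirelson's formula [18]: $A_j(K)=j!\,(2\pi)^{-j/2}V_j(K)$.
- **(F2)** Log-concavity [19]: $A_j(K)^2\ge A_{j-1}(K)A_{j+1}(K)$. Consequently, $A_k(K)\le A_1(K)^k$.
- **(F3)** Hadwiger's formula [20]: $(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,K)^2/2}\,dx=\sum_jA_j(K)/j!$.
- **(F4)** Ball's functional Santaló inequality, see [21]: if $\psi$ is even and convex, $0<\int e^{-\psi}<\infty$, and $\psi^*$ is its Legendre transform, then $\int e^{-\psi}\int e^{-\psi^*}\le(2\pi)^d$.
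- **(F5)** The Bourgain–Milman inequality [22]: there is an absolute constant $c_0\in(0,1]$ such that $\operatorname{vol}(L)\operatorname{vol}(L^\circ)\ge c_0^n\kappa_n^2$ for every origin-symmetric convex body $L\subset\mathbb R^n$ with polar body $L^\circ$.
- **(F6)** The Steiner and Kubota formulas [10]: for compact convex $L\subset\mathbb R^n$, the ratio $\operatorname{vol}(L+B^n)/\kappa_n$ equals $\sum_{j=0}^n\binom nj\,\mathbb E\operatorname{vol}_j(P_jL)/\kappa_j$. Here $P_j$ projects onto a uniformly random $j$-dimensional subspace.
- **(F7)** The Rogers–Shephard inequality [10]: $\operatorname{vol}(L-L)\le\binom{2n}n\operatorname{vol}(L)\le4^n\operatorname{vol}(L)$ for every convex body $L\subset\mathbb R^n$.
- **(F8)** Gordon's inequality [23]: if $D\subseteq RB^d$ is an origin-symmetric convex body, then $\mathbb E\min_{|\theta|=1}h_D(\Gamma_k^\top\theta)\ge\mathbb E\,h_D(g)-R\sqrt k$.
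- **(F9)** Gaussian concentration and the Poincaré inequality [24]: if $f$ is $R$-Lipschitz, then $\mathbb E\,e^{-tf(g)}\le e^{-t\,\mathbb Ef(g)+t^2R^2/2}$ for all $t$, and $\operatorname{Var}f(g)\le R^2$.

The following equivalence is due to Mourtada [17, Theorem 1.9], who attributes the underlying use of (F4) to Alonso-Gutiérrez, Hernández Cifre and Yepes Nicolás. We include a proof, likewise based on (F4) and (F5), to fix the normalization.

**Lemma 4** (cf. [17]). Let $D\subset\mathbb R^d$ be an origin-symmetric convex body, let $1\le k\le d$, and define
$$
S_k(D)\doteq\sup_{\varepsilon>0}\ \varepsilon^{-k}\,\mathbb P\big(h_D(g)\le\varepsilon\big).
$$
Then $(c_0/2)^{k+1}\le A_k(D)\,S_k(D)\le e^k$.

*Proof.* Write $A_j=A_j(D)$. For $t>0$, the Legendre transform of $|v|^2/2+t\,h_D(v)$ is $\operatorname{dist}(x,tD)^2/2$. Thus (F3) and (F4) give
$$
\mathbb E\,e^{-th_D(g)}\le\frac{k!}{t^kA_k}.
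$$
Markov's inequality with $t=k/\varepsilon$ yields $\mathbb P(h_D(g)\le\varepsilon)\le e^k\varepsilon^k/A_k$. This is the upper bound.

For the lower bound, let $n=k+1$ and $\varepsilon_0=A_k/A_{k-1}$, and consider the random body $L=\varepsilon_0^{-1}\Gamma_nD+B^n$. By (F2), the sequence $A_j\varepsilon_0^{-j}$ is largest at $j=k$. Hence (F6) gives
$$
\frac{\mathbb E\operatorname{vol}(L)}{\kappa_n}=\sum_{j=0}^n\binom njA_j\varepsilon_0^{-j}\le2^nA_k\varepsilon_0^{-k}.
$$
In polar coordinates, $\operatorname{vol}(L^\circ)/\kappa_n$ is the average of $h_L^{-n}$ over the unit sphere. For a fixed unit vector $\theta$, the variable $h_L(\theta)$ is distributed as $1+h_D(g)/\varepsilon_0$. Therefore
$$
\begin{aligned}
\frac{\mathbb E\operatorname{vol}(L^\circ)}{\kappa_n}&=\int_0^\infty\frac{n\,\mathbb P(h_D(g)\le u\varepsilon_0)}{(1+u)^{n+1}}\,du\\
&\le S_k(D)\,\varepsilon_0^k\int_0^\infty\frac{(k+1)u^k}{(1+u)^{k+2}}\,du=S_k(D)\,\varepsilon_0^k.
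\end{aligned}
$$
By (F5) and Jensen's inequality, $\mathbb E\operatorname{vol}(L)\cdot\mathbb E\operatorname{vol}(L^\circ)\ge c_0^n\kappa_n^2$. Combining the three estimates proves the claim. ∎

### B. Proof of Theorem 1

Let $w_z\doteq\mathbb E\|g\|_z=A_1(D_z)=2A_1(K_z)$. We start with statement ii), which is used in the proof of statement i).

*1) Proof of statement ii).* Let $t>0$. Apply Lemma 3 with $s=1/2$ and $\varphi=\exp(-t\|\cdot\|_p)$. We bound the left-hand side of (12) from above by (F9), and the right-hand side from below by Jensen's inequality and Lemma 2 c). Taking logarithms gives
$$
-tw_p+2t^2\ge-t\left(\sqrt3\,w_q+\tfrac12w_p\right)-16\,\mathbb E\|g\|_q^2.
$$
Rearranging and choosing $t^2=8\,\mathbb E\|g\|_q^2$, we obtain
$$
w_p\le2\sqrt3\,w_q+16\sqrt2\,\big(\mathbb E\|g\|_q^2\big)^{1/2}.
$$
Let $x$ be a point of $D_q$ of largest Euclidean norm. The norm $\|\cdot\|_q$ is $|x|$-Lipschitz, and $w_q\ge\mathbb E|g^\top x|=\sqrt{2/\pi}\,|x|$. By (F9), $\mathbb E\|g\|_q^2\le(1+\pi/2)w_q^2$. Consequently,
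$$
w_p\le\big(2\sqrt3+16\sqrt{2+\pi}\big)w_q\le40\,w_q.\tag{15}
$$
By (F1), this is statement ii). ∎

*2) Proof of statement i).* We first compare $A_k(D_p)$ with $A_k(D_q)$, distinguishing two cases.

Suppose that $w_q\ge4\sqrt k$. The body $\Gamma_kD_q$ contains the centered ball of radius $Z\doteq\min_{|\theta|=1}\|\Gamma_k^\top\theta\|_q$. Since $D_q\subseteq2B^d$, (F8) gives $\mathbb EZ\ge w_q-2\sqrt k\ge w_q/2$. Hence $A_k(D_q)\ge\mathbb EZ^k\ge(w_q/2)^k$. By (F2) and (15),
$$
A_k(D_p)\le w_p^k\le80^kA_k(D_q).\tag{16}
$$

Suppose now that $w_q<4\sqrt k$. Then $w_p\le160\sqrt k$ by (15), so Markov's inequality gives
$$
\mathbb P\big(\|g'\|_p\le320\sqrt k\big)\ge\tfrac12.\tag{17}
$$
We claim that, for every $\varepsilon>0$,
$$
\mathbb P\big(\|g\|_p\le322\,\varepsilon\big)\ge\tfrac12e^{-4k}\,\mathbb P\big(\|g\|_q\le\varepsilon\big).\tag{18}
$$
For $\varepsilon>\sqrt k$, this follows directly from (17). For $\varepsilon\le\sqrt k$, apply Lemma 3 with $s=\varepsilon/\sqrt k$ and with $\varphi$ the indicator function of $\{\|\cdot\|_p\le322\varepsilon\}$. On the event that $\|g\|_q\le\varepsilon$ and $\|g'\|_p\le320\sqrt k$, Lemma 2 c) gives
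$$
\|cG(g)+sg'\|_p\le2\varepsilon+320\varepsilon,
$$
and the exponential factor in (12) is at least $e^{-4k}$. Independence of $g$ and $g'$, together with (17), proves (18).

It follows that $S_k(D_p)\ge\frac12(322e^4)^{-k}S_k(D_q)$. Applying Lemma 4 to both bodies gives
$$
A_k(D_p)\le2\,(322e^5)^k\,(2/c_0)^{k+1}A_k(D_q).\tag{19}
$$

By (16) and (19), $A_k(D_p)\le C_1^kA_k(D_q)$ in both cases, with an absolute constant $C_1$. We have $K_p\subseteq D_p$ by (7). Moreover, (F7) applied to $\Gamma_kK_q$ gives $A_k(D_q)\le4^kA_k(K_q)$. Statement i) now follows from (F1), with $C=4C_1$. ∎

*3) Proof of statement iii).* Fix $W>\operatorname{diam}K_q$. It suffices to show that $\operatorname{diam}K_p\le2W$. If $\beta_p^\star\le W$, this follows from (4). We may therefore assume that $\beta_p^\star>W$.

We first select nearly optimal dual weights that depend continuously on the direction. For a unit vector $u$, let
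$$
H(u)\doteq h_q(u)+\tfrac12(W-\operatorname{diam}K_q),\qquad
\Lambda(u)\doteq\{\lambda\in\Delta:\ u^\top\mu_q(\lambda)+\beta_q(\lambda)<H(u)\}.
$$
The set $\Lambda(u)$ is nonempty by (2). With $\mu=\mu_q(\lambda)$, its defining condition is equivalent to the two inequalities
$$
u^\top\mu<H(u),\qquad |\mu|^2-(u^\top\mu)^2+2H(u)\,u^\top\mu+\sum_j\lambda_j(r_j^2-|q_j|^2)<H(u)^2.
$$
Both are convex in $\lambda$, so $\Lambda(u)$ is convex. The sets $\{u:\lambda\in\Lambda(u)\}$, $\lambda\in\Delta$, form an open cover of the unit sphere. A partition of unity subordinate to a finite subcover therefore yields a continuous map $u\mapsto\lambda(u)\in\Lambda(u)$.

Write $\lambda=\lambda(u)$ and $\lambda'=\lambda(-u)$. Let $\alpha,\alpha'$ be the values of $\beta_p$ at $\lambda,\lambda'$, and let $\beta,\beta'$ be the corresponding values of $\beta_q$. Then $W<\alpha\le\beta$ and $W<\alpha'\le\beta'$. Let $\delta_z\doteq|\mu_z(\lambda)-\mu_z(\lambda')|$. Adding the conditions that define $\Lambda(u)$ and $\Lambda(-u)$ gives $\delta_q\ge\beta+\beta'-W>0$.

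Expanding the definition of $b_z$ shows that $2b_z(\lambda,\lambda')=\beta_z(\lambda)^2+\beta_z(\lambda')^2-\delta_z^2$. Thus (3) gives
$$
\begin{aligned}
\alpha^2+\alpha'^2-\delta_p^2&\le\beta^2+\beta'^2-(\beta+\beta'-W)^2\\
&=W^2-2(\beta-W)(\beta'-W)\\
&\le W^2-2(\alpha-W)(\alpha'-W)\\
&=\alpha^2+\alpha'^2-(\alpha+\alpha'-W)^2.
\end{aligned}
$$
Hence $\delta_p\ge\alpha+\alpha'-W>0$, and we can define the unit vector
$$
T(u)\doteq\frac{\mu_p(\lambda')-\mu_p(\lambda)}{\delta_p}.
$$
Using the weights $\lambda$ and $\lambda'$ in (2), for $z=p$ and the directions $T(u)$ and $-T(u)$ respectively, we obtain
$$
\|T(u)\|_p\le\alpha+\alpha'-\delta_p\le W.
$$
The map $T$ is a continuous odd map of the unit sphere into itself. By the Borsuk–Ulam theorem, it is surjective. Thus every width of $K_p$ is at most $W$, and $\operatorname{diam}K_p\le W$. ∎

### C. Proof of Theorem 2

Let $n=d-k$, and let $e_1,\dots,e_n,f_1,\dots,f_k$ be an orthonormal basis of $\mathbb R^d$. Denote by $U$ the unit ball of the span of $f_1,\dots,f_k$. For $\varepsilon\in(0,1)$, set $\rho=\sqrt{1-\varepsilon^2}$ and $\theta=\sqrt\varepsilon$. For $i=1,\dots,n$, take unit balls with the centers
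$$
p_i^\pm=\pm\rho e_i,\qquad
q_i^\pm=\begin{cases}\rho(\pm\cos\theta\,e_i+\sin\theta\,f_i),&i\le\ell,\\ \pm\rho e_i,&i>\ell.\end{cases}
$$
In both configurations, centers with different indices $i$ are orthogonal vectors of length $\rho$. The distance between the two centers with the same index does not increase. Hence Assumption 1 holds. Moreover, $K_p\supseteq\varepsilon U$, so Assumption 2 holds and
$$
V_k(K_p)\ge\kappa_k\varepsilon^k,\qquad\operatorname{diam}K_p\ge2\varepsilon.\tag{20}
$$

The constraints for a point $\varepsilon x\in K_q$ read
$$
\begin{aligned}
\varepsilon|x|^2+2\rho\,|x^\top e_i|&\le\varepsilon,&&i>\ell,\\
\varepsilon|x|^2+2\rho\cos\theta\,|x^\top e_i|-2\rho\sin\theta\;x^\top f_i&\le\varepsilon,&&i\le\ell.
\end{aligned}
$$
Since $\ell<n$, there is at least one constraint of the first kind, and it gives $|x|\le1$. It follows that
$$
|x^\top e_i|\le\frac{\varepsilon+2\rho\sin\theta}{2\rho\cos\theta}\quad(i\le n),\qquad x^\top f_i\ge-\frac{\varepsilon}{2\rho\sin\theta}\quad(i\le\ell).
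$$
Both right-hand sides tend to zero as $\varepsilon\to0$. Thus, for small $\varepsilon$, the set $\varepsilon^{-1}K_q$ lies in any prescribed neighborhood of
$$
O\doteq\{x\in U:\ x^\top f_i\ge0\ \ \forall i\le\ell\}.
$$
We have $V_k(O)=2^{-\ell}\kappa_k$, and $\operatorname{diam}O=1$ when $k=1$. Monotonicity and continuity of $V_k$ and of the diameter, together with (20), prove both claims. ∎
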